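# Robust estimators against an attacker who does not know the ground truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber's bound lets an attacker with a fraction α of the reports force a bias of order α, but its proof tells the attacker the ground truth. We ask for which honest densities this knowledge matters. We work in one dimension, with a known honest density and small known α. The estimator may fail on a set of ground truths of fixed, arbitrarily small length, which an uncertain attacker is unlikely to hit.

Suppose the density has a corner, a derivative of bounded variation and moderate tails, as the Laplace density does. We prove that the optimal bias then has exact order $\alpha/\log^{3/2}(1/\alpha)$. For even log-concave densities whose score ψ is regular away from the mode, we determine the order in every case. It is smaller than α if and only if $\int_0^1\psi(x)^{2/3}\,dx/x=\infty$. When the integral converges, as for normal reports, even Huber's constant is recovered as the permitted failure set shrinks.

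# Chapter 1. Introduction

### 1.0.1 Price feeds and the attacker's information

A price feed combines many noisy reports of an unknown value μ. Some reports come from an attacker, who has no reason to know μ exactly. Mea (2024) observed that Huber's attack needs this exact knowledge. For normal reports he proposed the Local Density Estimator (LDE), which slides the honest density under the histogram, and studied an attacker who only knows an interval containing μ.

This raises a question about the honest reports: *which shapes of their density turn the attacker's uncertainty into a smaller order of bias, and how much smaller?* The answer depends on the fine behaviour of the density at its sharpest point. Theorems 3.0.1.1 and 3.0.2.1 give the following orders as α → 0, with a fixed permitted length of failures. Against an informed attacker the order is α in every row.

| Honest density | Optimal bias |
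|---|---|
| Normal, logistic, $\propto e^{-\lvert x\rvert^\beta}$ with $\beta>1$ | $\alpha$ |
| Even, with score $\log^{-q}(e+1/x)$ for $x>0$, $q>3/2$ | $\alpha$ |
| The same, $q=3/2$ | $\alpha/(\log\log(1/\alpha))^{3/2}$ |
| The same, $0<q<3/2$ | $\alpha/\log^{3/2-q}(1/\alpha)$ |
| Laplace, triangular, Epanechnikov | $\alpha/\log^{3/2}(1/\alpha)$ |

### 1.0.2 Earlier approaches

**Informed attackers.** Huber (1964) proved that the median has minimax bias for symmetric unimodal densities. He and Simpson (1993) and Chen, Gao and Ren (2018) extended his two-point argument to general models. In all these bounds the contamination may depend on μ.

**Restricted attackers.** Smaller errors are possible when each outlier must be a shifted copy of the honest noise (Kotekal and Gao, 2024; Diakonikolas et al., 2026). We restrict what the attacker knows and leave the form of its reports free.

**Private counting.** The closest techniques come from differential privacy. Our attack adapts the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011) in its Haar form (Xiao et al., 2010), using bounded noise as in Dagan and Kur (2022). Bairaktari, Dahl and Larsen (2026) proved that private prefix sums need maximum error of order $\log^{3/2}n$; see also Harrison and Leeman (2026). The exponent 3/2 for hiding a step, and the telescoping of minima along a tree, appear in their work.

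Their theorem does not apply here, because our attacker's noise has no bounded maximum. It is only nonnegative, with bounded total mass. Their test also uses the law of the noise, whereas one estimator must handle every attack.

Our approach is to localize the LDE. We subtract a candidate honest density and compare the minima of what remains in nearby windows, at many scales. A cyclic comparison makes the attacker's contributions at different scales orthogonal, whatever the attack. Weighting the scales optimally gives the exponent 2/3.

# Chapter 2. Estimators for an uncertain attacker

## 2.1 The continuous model

Let $h$ be an absolutely continuous probability density on ℝ. Write $h_t=h(\cdot-t)$, and $H_t$ for the corresponding law. For $\alpha\in(0,1/2)$, the reports have law
$$F_{\mu,A}=(1-\alpha)H_\mu+\alpha A,$$
where the attacker chooses the probability measure $A$. An estimator is a Borel function $T$ of this law, and may depend on $h$ and α. Constants, including those implied by ≲ and ≍, depend only on $h$ unless we say otherwise.

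**Definition 2.1.0.1.** *The exposure of $T$ at error $b$ is*
$$\sup_A\ \mathrm{Leb}\{\mu\in\mathbb R:\ |T(F_{\mu,A})-\mu|>b\}.$$
*For $\ell>0$, the blind bias $B(\alpha,\ell)$ is the infimum of the errors $b$ at which some estimator has exposure at most ℓ.*

Suppose that, given the attacker's information, μ has density at most $1/(2\epsilon)$. This includes an attacker who only knows that μ is uniform on an interval of length $2\epsilon$. Against exposure ℓ, any attack, random or not, then causes an error above $b$ with probability at most $\ell/(2\epsilon)$.

### 2.1.1 Huber's bound

For even unimodal $h$, the maximum bias of the median is
$$B_{\rm Hub}(\alpha)=H_0^{-1}\Big(\frac1{2(1-\alpha)}\Big)=(1+o(1))\,\frac{\alpha}{2h(0)},$$
and this is minimax against an informed attacker (Huber, 1964). In particular $B(\alpha,\ell)\le B_{\rm Hub}(\alpha)$.

### 2.1.2 The leading candidates

The LDE returns the centre of the set of $t$ for which $F-(1-\alpha)H_t$ is a nonnegative measure. Neither it nor the median achieves the gain we are after.

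**Claim 1.** For $h(x)=\frac12e^{-|x|}$ and fixed ℓ, the median and the LDE both need an error of order α to have exposure at most ℓ.

*Proof.* A point mass moves the median by $B_{\rm Hub}(\alpha)$ for every μ far enough to its left. For the LDE, let $A$ have density $e^{-x}\mathbf 1_{x>0}$ and let $\mu\ge0$. The left tail rules out every $t<\mu$. For $u\geq0$ we have $h_{\mu+u}-h_\mu\le(e^u-1)h_\mu\mathbf 1_{x>\mu}$, with equality for large $x$. So the error is $\frac12\log\big(1+2\alpha e^{-\mu}/(1-\alpha)\big)$, which has order α throughout $\mu\in[0,2\ell]$. □

## 2.2 A multiscale estimator

Fix $K\ge1$ and put $w_k=5^{-k}$. Choose numbers $d_1,\dots,d_K>0$, which will measure the sharpness of $h$ at each scale, and a number $M>0$. Set
$$Z=\sum_{k=1}^K d_k^{2/3},\qquad p_k=\frac{d_k^{2/3}}Z,\qquad \lambda_k=Mp_k,\qquad \tau=\frac M{Z^{3/2}},\qquad\theta=\frac1{200}.$$

For a shift $s\in\{0,w_K,2w_K,\dots,1-w_K\}$, the *cells of level $k$* are the intervals $s+w_k[i,i+1)$, $i\in\mathbb Z$. The cells of level $K$ are the *leaves*. They do not depend on $s$. The *floor* of a finite signed measure ν on a cell $I$ is
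$$m_\nu(I)=\min\{\nu(Q)/w_K:\ Q\subseteq I\text{ a leaf}\}.$$

Given $t$, $s$ and $1\le k\le K$, let $I$ be the cell of level $k-1$ containing $t$. Let $C_0,\dots,C_4$ be its children from left to right, with $t\in C_j$. Reading indices modulo 5, put
$$g_i=\min\{m_\nu(C_i)-m_\nu(I),\ \lambda_k\},\qquad v_k=g_{j-2}-g_{j+2},\qquad r_k=\max_i g_i .$$
Note that $0\le g_i\le\lambda_k$. Writing $\mathbb E_s$ for the average over shifts, define the *tilt* and the *roughness*
$$S(\nu,t)=\mathbb E_s\sum_{k=1}^K\frac{p_k}{d_k}v_k,\qquad R(\nu,t)=\frac1M\,\mathbb E_s\sum_{k=1}^K r_k .$$
For fixed ν, both are constant in $t$ on each leaf. Let $\|\cdot\|_{\rm Kol}$ denote the supremum norm of the distribution function.

**Definition 2.2.0.1.** *Given $F$, put $\nu_t=F-(1-\alpha)H_t$. A rational $t$ is a candidate if*
$$\|F-H_t\|_{\rm Kol}\le2\alpha,\qquad R(\nu_t,t)\le2\theta,\qquad |S(\nu_t,t)|\le2\tau .$$
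*The multiscale estimator returns the infimum of the candidates, or 0 if this is not finite.*

We first show that no attacker can create much tilt or roughness at many places.

**Lemma 2.2.0.2.** *For every nonnegative measure ν of mass α,*
$$\int R(\nu,t)\,dt\le\frac{5\alpha}M,\qquad \int S(\nu,t)^2\,dt\le\frac{5\alpha}M\,\tau^2 .$$

*Proof.* Fix $s$, and let $m_k(t)$ be the floor of the level-$k$ cell containing $t$. Then $0\le m_0\le\dots\le m_K$ and $\int m_K=\alpha$. On a cell $I$ of level $k-1$,
$$\int_I(m_k-m_{k-1})=w_k\sum_i\big(m_\nu(C_i)-m_\nu(I)\big)\ge\frac15\int_I r_k .$$
Summing over cells and levels gives $\sum_k\int r_k\le5\alpha$. This proves the first bound.

The function $v_k$ is constant on cells of level $k$. It has mean zero on each cell of level $k-1$, because $\sum_j(g_{j-2}-g_{j+2})=0$. So the $v_k$ are orthogonal in $L^2(\mathbb R)$. Since $v_k^2\le\lambda_kr_k$ and $(p_k/d_k)^2\lambda_k=M/Z^3$,
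$$\int\Big(\sum_k\frac{p_k}{d_k}v_k\Big)^2\le\frac M{Z^3}\sum_k\int r_k\le\frac{5\alpha M}{Z^3}.$$
Average over $s$ and apply Jensen's inequality. □

Next we show that a wrong candidate does create tilt. We say that $(d_k)$ is a *profile* of $h$ if there are $c_0\in\mathbb R$, $\sigma\in\{\pm1\}$ and $\eta_k\ge0$ such that, for $1\le k\le K$ and almost every $y$,
$$\begin{aligned}|h'(y)-c_0|&\le d_k+\eta_k&&\text{if }|y|\le6w_k,\\ |h'(y)-c_0+\sigma d_k\operatorname{sign}y|&\le\eta_k&&\text{if }w_k/2\le|y|\le6w_k,\end{aligned}$$
and moreover $\sum_kp_k\eta_k/d_k\le1/50$.

**Lemma 2.2.0.3.** *Let $(d_k)$ be a profile, let $F=F_{\mu,A}$, and let $t=\mu+u$ with $|u|\le w_K/2$. If $R(\nu_t,t)+R(\alpha A,t)\le4\theta$, then*
$$|S(\nu_t,t)-S(\alpha A,t)|\ge|u|/10 .$$

*Proof.* Assume $u\ne0$ and put $\bar u=(1-\alpha)u$. The measure $\nu_t-\alpha A$ has density $\bar u\,(c_0+D(x))$, where $D(x)$ is the average of $h'-c_0$ between $x-t$ and $x-t+u$. Passing from $\alpha A$ to $\nu_t$ therefore changes the floor of any cell $C$ by $\bar u(c_0+D_C)$, where $\inf_CD\le D_C\le\sup_CD$.

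Fix $s$ and $k$, and let $\bar u\,\xi_k$ be the resulting change in $v_k$. On $I$ we have $|x-t|\le5w_k$, so $|D|\le d_k+\eta_k$. The constant $c_0$ cancels in differences of floors. Hence each $g_i$ changes by at most $2|\bar u|(d_k+\eta_k)$, and
$$|\xi_k-2\sigma d_k\mathbf 1_{j=2}|\le6d_k+4\eta_k. \tag{2.2.0.1}$$

Call the level *clipped* if $r_k=\lambda_k$ for at least one of the two measures. If it is not clipped, then $\xi_k=D_{C_{j-2}}-D_{C_{j+2}}$. For $j=0,1,2,3,4$, the index pairs $(j-2,j+2)$ are
$$(3,2),\quad(4,3),\quad(0,4),\quad(1,0),\quad(2,1).$$
The two cells thus lie on the same side of $t$, except when $j=2$. On both of them $w_k\le|x-t|\le4w_k$, so $|D(x)+\sigma d_k\operatorname{sign}(x-t)|\le\eta_k$. For a level that is not clipped, the right side of (2.2.0.1) therefore improves to $2\eta_k$.

As $s$ varies, $j$ is uniform on $\{0,\dots,4\}$. Also, since $\lambda_k=Mp_k$,
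$$\mathbb E_s\sum_kp_k\mathbf 1_{\rm clipped}\le R(\nu_t,t)+R(\alpha A,t)\le4\theta .$$
Multiplying our bounds by $p_k/d_k$, summing and averaging gives
$$\Big|\frac{S(\nu_t,t)-S(\alpha A,t)}{\bar u}-\frac{2\sigma}5\Big|\le24\theta+\frac4{50}=\frac15 .$$
Finally, $|\bar u|\ge|u|/2$. □

From now on take $K=\lfloor\frac14\log_5(1/\alpha)\rfloor$, so that $\alpha^{1/4}\le w_K<5\alpha^{1/4}$.

**Proposition 2.2.0.4.** *Let α be small enough in terms of $h$, and let $(d_k)$ be a profile. For any $\ell>0$, the multiscale estimator with $M=4000\alpha/\ell$ has exposure at most ℓ at error $40\tau$. In particular $B(\alpha,\ell)\lesssim\alpha/(\ell Z^{3/2})$.*

*Proof.* Fix $A$. Call a leaf *bad* if $R(\alpha A,\cdot)>\theta$ or $|S(\alpha A,\cdot)|>\tau$ on it. By Lemma 2.2.0.2 and Markov's inequality, the bad leaves have total length at most $1005\alpha/M$. Together with their neighbours they have length at most $3015\alpha/M\le\ell$. Let μ lie outside this set.

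We have $\nu_\mu=\alpha A$ and $\|F-H_\mu\|_{\rm Kol}\le\alpha$. So μ satisfies the three inequalities of Definition 2.2.0.1 strictly. By continuity, so do rationals slightly to its right in the same leaf. Hence candidates exist.

Now let $t$ satisfy the weaker inequalities
$$\|F-H_t\|_{\rm Kol}\le3\alpha,\qquad R(\nu_t,t)\le3\theta,\qquad|S(\nu_t,t)|\le3\tau. \tag{2.2.0.2}$$
Then $\|H_t-H_\mu\|_{\rm Kol}\le4\alpha$. Since $h$ is bounded below by a positive constant on some interval, $|t-\mu|\le C\alpha\le w_K/2$ for small α. So $t$ lies in the leaf of μ or in a neighbouring leaf, and that leaf is not bad. Lemma 2.2.0.3 now gives $|t-\mu|/10\le4\tau$. □

# Chapter 3. Matching attacks

The attacker does not know where the honest density lies. It therefore builds one random background that hides a small shift wherever the shift occurs. This background must be nonnegative, because reports cannot be removed.

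Put $\|f\|_*=\|(1+x^2)f\|_{L^2}$ and $\Delta_af=f(\cdot+a)-f$. For $|a|\le1$, translation by $a$ multiplies $\|\cdot\|_*$ by at most 3. Consequently
$$\|\Delta_af\|_*\le4\|f\|_*,\qquad\|\Delta_af\|_*\le3|a|\,\|f'\|_*, \tag{3.0.0.1}$$
the second bound holding for absolutely continuous $f$.

**Lemma 3.0.0.1.** *Let $\epsilon\ge1$ and $e_0,e_1,\ldots>0$, with $E=(\sum_ke_k^{2/3})^{3/2}<\infty$. There is a random function $Y\ge0$, with $\int Y\le200\epsilon E$ always, that has the following property. If $|\mu|\le\epsilon$ and*
$$\|f\|_*\le e_0,\qquad2^{k/2}\|\Delta_{2^{-k}}f\|_*\le e_k\quad(k\ge1),$$
*then the laws of $Y$ and $Y+f(\cdot-\mu)$ on $L^1$ are within total variation distance $1/2$.*

*Proof.* We use the Haar system. Level 0 consists of the indicators of the intervals $[n,n+1)$. Level $k\ge1$ has one function for each dyadic interval of length $2^{1-k}$, equal to $1$ on its left half and $-1$ on its right half. For φ supported in $[n,n+1)$, put $\omega_\varphi=(1+n^2/\epsilon^2)^{-1}$.

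Let the $\xi_\varphi$ be independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Define
$$Y=\sum_{k\ge0}\Lambda_k\sum_{\varphi\text{ of level }k}\omega_\varphi\big(|\varphi|+\xi_\varphi\varphi\big),\qquad\Lambda_k=20\,e_k^{2/3}E^{1/3}.$$
Every term is nonnegative. Since $\sum_n(1+n^2/\epsilon^2)^{-1}\le5\epsilon$, we get $\int Y\le10\epsilon\sum_k\Lambda_k=200\epsilon E$.

Expand $f(\cdot-\mu)=\sum_\varphi c_\varphi\varphi$, which converges in $L^1$ when summed by levels. At level $k\ge1$, Cauchy–Schwarz gives
$$c_\varphi^2\le2^{k-2}\int_{\{\varphi=1\}}|\Delta_{2^{-k}}f(x-\mu)|^2\,dx .$$
At level 0 it gives $c_\varphi^2\le\int\varphi(x) f(x-\mu)^2\,dx$. On the support of φ we have $1/\omega_\varphi\le1+(|x-\mu|+2)^2\le6(1+(x-\mu)^2)$. Hence, for every $k\geq 0$,
$$\sum_{\varphi\text{ of level }k}c_\varphi^2/\omega_\varphi^2\le36e_k^2 .$$

Adding $f(\cdot-\mu)$ to $Y$ amounts to shifting each $\xi_\varphi$ by $c_\varphi/(\Lambda_k\omega_\varphi)$. The square root of the density of $\xi_\varphi$ has a derivative of squared $L^2$ norm $\pi^2/4$. So a shift by $z$ gives squared Hellinger distance $\int(\sqrt p-\sqrt q)^2\le\pi^2z^2/4$. This quantity is subadditive over independent coordinates and bounds the squared total variation distance. Thus
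$$\mathrm{TV}^2\le\frac{\pi^2}4\sum_k\frac{36e_k^2}{\Lambda_k^2}=\frac{9\pi^2}{400}<\frac14 .\qquad\square$$

Assume from now on that $\|h'\|_*<\infty$. Put
$$\Omega(w)=\sup_{|a|\le w}\|\Delta_ah'\|_*,\qquad a_0=\|h'\|_*,\qquad a_k=2^{k/2}\Omega(2^{-k})\ \ (k\ge1),$$
and $\Theta_N=\big(\sum_{k=0}^Na_k^{2/3}\big)^{3/2}$.

**Proposition 3.0.0.2.** *There is an absolute constant $C_1$ such that, for $N\ge1$,*
$$C_1(1+\ell)\,2^{-N}\Theta_N\le\alpha\quad\Longrightarrow\quad B(\alpha,\ell)\ge2^{-N-1}.$$

*Proof.* Let $\delta=2^{-N}$, $\epsilon=1+2\ell$ and $f=(1-\alpha)(h-h_\delta)$. By (3.0.0.1),
$$\|f\|_*\le3\delta a_0,\qquad\|\Delta_wf\|_*\le3\min\{\delta\,\Omega(w),\ w\,\Omega(\delta)\}\quad(0<w\le1).$$
So Lemma 3.0.0.1 applies with $e_k=3\delta a_k$ for $k\le N$ and $e_k=3\delta a_N2^{(N-k)/2}$ for $k>N$. Here $E\le C\delta\Theta_N$ with $C$ absolute, so $\int Y\le\alpha$ if $C_1$ is large enough.

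Let $\alpha A$ consist of the density $Y$, with the unused mass placed at 0. We have
$$(1-\alpha)h_\mu+Y=(1-\alpha)h_{\mu+\delta}+\big(Y+f(\cdot-\mu)\big),$$
and $\int f=0$. Thus $F_{\mu,A}$ and $F_{\mu+\delta,A}$ are the images of $Y+f(\cdot-\mu)$ and $Y$ under the same map. For $|\mu|\le\epsilon$, their laws are within total variation distance $1/2$.

No output is within $b<\delta/2$ of both μ and $\mu+\delta$. Every estimator therefore satisfies
$$\mathbb P\big(|T(F_{\mu,A})-\mu|>b\big)+\mathbb P\big(|T(F_{\mu+\delta,A})-\mu-\delta|>b\big)\ge\tfrac12. \tag{3.0.0.2}$$
Integrating over $|\mu|\le\epsilon$ shows that the failure set has expected length at least $\epsilon/2>\ell$. Some realization of $A$ achieves at least this length. □

If $\Theta_\infty$ is finite, the attacker can do better. It runs Huber's attack at a guess and spends a small part of its mass on hiding the error in that guess.

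**Proposition 3.0.0.3.** *Suppose $\Theta_\infty<\infty$. For each $\kappa\in(0,1)$ there is $\ell>0$ such that $B(\alpha,\ell)\ge\kappa\alpha/\|h'\|_1$ for all small α.*

*Proof.* Put $\delta=2\kappa\alpha/\|h'\|_1$, which is at most 1 for small α, and $f=(1-\alpha)(h-h_\delta)$. The positive and negative parts $f^+$ and $f^-$ have equal mass, at most $\kappa\alpha$.

Let $|\mu|\le\rho\le1$. By (3.0.0.1), the function $f(\cdot-\mu)-f$ satisfies the hypotheses of Lemma 3.0.0.1 with
$$e_0=3\delta\,\Omega(\rho),\qquad e_k=12\delta\min\{a_k,\ 2^{k/2}\Omega(\rho)\}.$$
Translation is continuous for $\|\cdot\|_*$, so $\Omega(\rho)\to0$ as $\rho\to0$. By dominated convergence, $E/\delta\to0$. We can thus fix ρ, independently of α, so that $200E\le(1-\kappa)\alpha$. Take $Y$ from the lemma with $\epsilon=1$.

Let $\alpha A_1$ have density $f^-+Y$ and let $\alpha A_2$ have density $f^++Y$, each with the unused mass at 0. Then
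$$(1-\alpha)h_\mu+f^-+Y=(1-\alpha)h_{\mu+\delta}+f^++\big(Y+f(\cdot-\mu)-f\big).$$
Hence (3.0.0.2) holds for $|\mu|\le\rho$, with $A_1$ in the first term and $A_2$ in the second. After integration, one of the two attacks has a failure set of expected length at least $\rho/2$. Any $\ell<\rho/2$ works. □

### 3.0.1 Densities with a corner

**Theorem 3.0.1.1.** *Suppose that $\|h'\|_*<\infty$, that $h'$ has bounded variation with $\int(1+x^2)\,|dh'|<\infty$, and that the one-sided limits of $h'$ differ at some point. Then, for all small α and all $0<\ell\le1/\alpha$,*
$$\frac{c\,\alpha}{(1+\ell)\log^{3/2}(1/\alpha)}\ \le\ B(\alpha,\ell)\ \le\ \frac{C\,\alpha}{\ell\,\log^{3/2}(1/\alpha)} .$$

*Proof.* Translating $h$ does not change $B$, so we put the corner at 0. Write $h'(0\pm)=c_0\mp\sigma d$ with $d>0$, and take every $d_k=d$. We can choose $\eta_k\to0$, independently of $K$. Then $\sum_kp_k\eta_k/d_k=\sum_{k\le K}\eta_k/(Kd)\to0$, so $(d_k)$ is a profile for small α. Since $Z^{3/2}=K^{3/2}d$, Proposition 2.2.0.4 gives the upper bound.

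For the lower bound, let $V$ be the finite measure $(1+x^2)|dh'|$. For $|a|\le w\le1$,
$$(1+x^2)|\Delta_ah'(x)|\le3V([x-w,x+w]).$$
Squaring and integrating gives $\Omega(w)^2\le18V(\mathbb R)^2w$. So the $a_k$ are bounded and $\Theta_N\lesssim(N+1)^{3/2}$.

Take the least $N$ with $2^{-N}\le c'\alpha/\big((1+\ell)\log^{3/2}(1/\alpha)\big)$. For α small in terms of $c'$, we have $N+1\le4\log(1/\alpha)$. Proposition 3.0.0.2 then applies if $c'$ is small enough. □

### 3.0.2 The threshold for log-concave densities

A peak can be continuously differentiable and still sharp enough to help. The next theorem says exactly when.

**Theorem 3.0.2.1.** *Let $h$ be an even, positive, log-concave density. Suppose its score $\psi=-h'/h$ is positive and locally Lipschitz on $(0,\infty)$, with $x\psi'(x)\le C_0\psi(x)$ almost everywhere there. Put*
$$\Gamma(\alpha)=\Big(1+\int_\alpha^1\psi(x)^{2/3}\,\frac{dx}x\Big)^{3/2}.$$
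*For each fixed $\ell>0$ and all small α, with constants depending on $h$ and ℓ,*
$$B(\alpha,\ell)\asymp\frac\alpha{\Gamma(\alpha)} .$$
*Moreover,*
$$\lim_{\ell\to0}\ \liminf_{\alpha\to0}\ \frac{B(\alpha,\ell)}{B_{\rm Hub}(\alpha)}=\begin{cases}1&\text{if }\Gamma(0)<\infty,\\0&\text{if }\Gamma(0)=\infty.\end{cases}$$

*Proof.* The score is nondecreasing. Substituting $y=\log(1/x)$ therefore shows that
$$\Gamma(x^r)\le r^{3/2}\,\Gamma(x)\qquad(r\ge1,\ 0<x<1), \tag{3.0.2.1}$$
and that $\Gamma(\alpha)\lesssim\log^{3/2}(1/\alpha)$.

*Upper bound.* If $\Gamma(0)<\infty$, the median suffices. Otherwise take $c_0=0$, $\sigma=1$ and $d_k=h(0)\psi(6w_k)$, defined for all $k\ge1$. Then $|h'(y)|\le d_k$ for $|y|\le6w_k$. Since $w_k/2\ge6w_{k+2}$, the two pointwise conditions for a profile hold with
$$\eta_k=d_k-d_{k+2}\,\frac{h(6w_k)}{h(0)}\le(d_k-d_{k+2})+Cw_kd_k .$$
For $x\ge y>0$ we have $x^{-1/3}(x-y)\le\frac32(x^{2/3}-y^{2/3})$. The sum therefore telescopes:
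$$\sum_kp_k\frac{\eta_k}{d_k}=\frac1Z\sum_kd_k^{-1/3}\eta_k\le\frac CZ .$$
For small α we have $6w_{K+1}\le\alpha^{1/8}$, so monotonicity gives $Z\gtrsim\int_{\alpha^{1/8}}^1\psi^{2/3}\,dx/x$. By (3.0.2.1), $Z^{3/2}\gtrsim\Gamma(\alpha)\to\infty$. Thus $(d_k)$ is a profile for small α, and Proposition 2.2.0.4 applies.

*Lower bound.* The assumption on $\psi'$ gives $\psi(rx)\le r^{C_0}\psi(x)$ for $r\ge1$. So ψ grows at most polynomially, while $h$ decays at least exponentially. In particular $\|h'\|_*<\infty$. Away from 0 we have $h''=(\psi^2-\psi')h$. This decays exponentially, and $|h''(y)|\lesssim\psi(y)/y$ for $0<y\le1$.

Let $w=2^{-k}$ and $|a|\le w$. For $|x|\le2w$ we use $|\Delta_ah'(x)|\le2h(0)\psi(3w)\lesssim\psi(w)$. For $|x|>2w$ we write $\Delta_ah'$ as an integral of $h''$ and apply Minkowski's inequality. Together these give
$$a_k^2\lesssim\psi(w)^2+w+w\int_w^1\frac{\psi(y)^2}{y^2}\,dy\lesssim\sum_{j=0}^k2^{j-k}\psi(2^{-j})^2 .$$
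Take cube roots, use their subadditivity, and sum over $k\le N$. We obtain
$$\Theta_N^{2/3}\lesssim\sum_{j=0}^N\psi(2^{-j})^{2/3}\lesssim\Gamma(2^{-N})^{2/3}. \tag{3.0.2.2}$$
Choose the least $N$ with $2^{-N}\le c'\alpha/\Gamma(\alpha)$. For small α we have $2^{-N}\ge\alpha^2$, so $\Theta_N\lesssim\Gamma(\alpha)$ by (3.0.2.1). Proposition 3.0.0.2 applies if $c'$ is small in terms of $h$ and ℓ.

*The limit.* If $\Gamma(0)=\infty$, the upper bound gives the value 0. If $\Gamma(0)<\infty$, then $\Theta_\infty<\infty$ by (3.0.2.2). Since $\|h'\|_1=2h(0)$ and $B$ is nonincreasing in ℓ, Proposition 3.0.0.3 shows that the limit is at least every $\kappa<1$. It is at most 1 because $B\le B_{\rm Hub}$. □

*Remark.* For the standard normal density, $\Omega(w)\lesssim w$, so $E/\delta\lesssim\sqrt\rho$ in the proof of Proposition 3.0.0.3. Taking $\rho=3\ell$ gives
$$B(\alpha,\ell)\ge(1-C\sqrt\ell\,)\sqrt{\pi/2}\;\alpha\qquad(\alpha\le1/3).$$
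To first order in α, no estimator improves on Huber's bound for normal reports by more than a relative $O(\sqrt\ell)$. This includes the LDE.

### 3.0.3 Extension to finitely many reports

The gain at a corner does not require exact knowledge of the law of the reports.

**Corollary 3.0.3.1.** *Let $h$ be as in Theorem 3.0.1.1, and fix $\epsilon>0$ and $p\in(0,1)$. Let μ be uniform on $[-\epsilon,\epsilon]$ and independent of $A$. Suppose we observe $n$ independent draws from $F_{\mu,A}$. For small α, and with constants depending on $h$, ε and $p$, the following hold.*

1. *If $n\ge\alpha^{-3}$, one estimator has error at most $C\alpha/\log^{3/2}(1/\alpha)$ with probability at least $1-p$, against every attack.*
2. *Against one random attack, every estimator has error at least $c\alpha/\log^{3/2}(1/\alpha)$ with probability at least $1/8$, for every $n$.*

*Proof.* For (1), apply the estimator of Theorem 3.0.1.1, with $\ell=\epsilon p$, to the empirical law $F_n$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\|F_n-F\|_{\rm Kol}>z)\le2e^{-2nz^2}$ (Massart, 1990). So for small α we have $\|F_n-F\|_{\rm Kol}\le\alpha^{4/3}$ with probability at least $1-p/2$.

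On this event every floor changes by at most $\zeta=2\alpha^{4/3}/w_K\le2\alpha^{13/12}$. Hence $R$ changes by at most $2K\zeta/M=o(1)$, and $S$ by at most $4\zeta/d=o(\tau)$.

With probability at least $1-p/2$, μ avoids the exceptional set in Proposition 2.2.0.4. When both events occur, candidates still exist and each satisfies (2.2.0.2) for the true law $F$. The error is then at most $40\tau$.

For (2), use the attack of Proposition 3.0.0.2 with $\ell=\epsilon$, and with $\delta=2^{-N}$ chosen as in Theorem 3.0.1.1. Sampling cannot increase total variation distance, so (3.0.0.2) holds for estimators based on the sample. For small α we have $\delta\le\epsilon$. Integrating over $\mu\in[-\epsilon,\epsilon-\delta]$ gives a failure probability of at least $(2\epsilon-\delta)/(8\epsilon)\ge1/8$. □

# Chapter 4. Conclusion

The value of an attacker's uncertainty depends on the shape of the honest noise. For normal reports in one dimension, a random background restores Huber's order of bias, and almost all of his constant when the uncertainty is small. At a corner, the attacker must hide the same shift at logarithmically many scales with a nonnegative background. Under the assumptions of Theorem 3.0.1.1, this costs it exactly a factor of order $\log^{3/2}(1/\alpha)$. For the log-concave densities of Theorem 3.0.2.1, the integral of $\psi^{2/3}/x$ determines the whole transition.

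These results are asymptotic. Our constants are large, and the estimator needs both $h$ and α. We have not determined the sharp constant at a corner, nor the order of the blind bias for an arbitrary density.

# Bibliography

Bairaktari, K., M. E. Dahl and K. G. Larsen (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

Chan, T.-H. H., E. Shi and D. Song (2011). Private and continual release of statistics. *ACM Transactions on Information and System Security* 14(3).

Chen, M., C. Gao and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46, 1932–1960.

Dagan, Y. and G. Kur (2022). A bounded-noise mechanism for differential privacy. *COLT*.

Diakonikolas, I., G. Iakovidis, D. M. Kane and S. Liu (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

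Dwork, C., M. Naor, T. Pitassi and G. N. Rothblum (2010). Differential privacy under continual observation. *STOC*.

Harrison, C. and E. Leeman (2026). Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

He, X. and D. G. Simpson (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics* 21, 314–337.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Mea, E. (2024). Incentive compatible mechanisms for robust estimators. Master thesis, ETH Zürich.

Xiao, X., G. Wang and J. Gehrke (2010). Differential privacy via wavelet transforms. *ICDE*.
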